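# Max-Min Fair Allocation with Few Spare Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** If each of $n$ agents is to receive at least one of $m$ indivisible goods, only $d=m-n$ goods are spare. We show that $d$ governs the difficulty of max-min fair allocation, however many agents there are.

For arbitrary utilities, a deterministic protocol finds a max-min fair allocation using $2^d$ bits of communication, up to polynomial factors. The allocation is lexicographically optimal whenever all agents can be given positive utility. The factor $2^d$ is necessary for every $n\ge2$, again up to polynomial factors.

We also give randomized algorithms running in time $f(d)$ times a fixed polynomial. They are exact for additive utilities written in binary, and achieve ratio $e/(e-1)$ for monotone submodular utilities. With value oracles and such running times, the ratio $e/(e-1)$ is the best possible constant, and subadditive utilities force ratio $\Omega(d)$. All the lower bounds are unconditional.

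**Keywords:** Fair Allocation, Lexicographic Fairness, Communication Complexity, Fixed-Parameter Algorithms, Submodular Utilities

## 1 Introduction

Dividing indivisible goods fairly is easy when there is one good per agent. The problem is then one of bipartite matching. One can maximize the smallest utility, then the second smallest, and so on, in polynomial time [12, 21]. Following Golovin [12], we call an allocation *max-min fair* if it maximizes the smallest utility, and *strongly max-min fair* if it is optimal in this lexicographic sense.

With more goods than agents, matching still gives an $(m-n+1)$ approximation. Bezáková and Dani [3] obtained this ratio for additive utilities, and Golovin [12] for submodular ones. Building on Nisan and Segal [18], Golovin also showed that two agents with monotone utilities may need to communicate $\Omega(2^m/\sqrt m)$ bits. Plaut and Roughgarden [19] study communication for other notions of fairness.

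Later algorithms have guarantees in terms of the size $N$ of the whole instance. Chakrabarty, Chuzhoy and Khanna [6] obtain ratio $N^\epsilon$ in polynomial time for additive utilities. Bamas, Morell and Rohwedder [1] extend this to submodular utilities. Ratios approaching $e/(e-1)$ are known for submodular utilities when there are constantly many agents [8] or all goods are small [7].

None of these results exploits a small value of $d=m-n$. Exhaustive search does, but weakly. Guessing the bundles with more than one good takes time $m^{O(d)}$, and reporting all relevant bundles takes about $\binom m{d+1}$ messages per agent when $d$ is small. We ask what a spare good really costs. Must each one multiply the work by a power of $m$, or is a constant factor enough?

**Summary of Results.** Utilities are integers between $0$ and $U$.

For arbitrary utilities, each spare good doubles the communication. We give a deterministic protocol using $2^d\,\mathrm{poly}(m,\log U)$ bits that finds a max-min fair allocation, and a strongly max-min fair one if the optimum is positive (Theorem 3). As usual in this model, local computation is unrestricted. For every $n\ge2$, even randomized approximation needs $\Omega(2^d/\sqrt{d+1})$ bits (Theorem 1). Thus the exponent $m$ in the two-agent bound is in general $m-n$.

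For additive utilities, a randomized algorithm finds a max-min fair allocation in time $2^{O(d)}\mathrm{poly}(m,\log U)$. Another does so in time $2^d\,\mathrm{poly}(m,U)$ (Theorem 4).

For monotone submodular utilities given by value oracles, we obtain a randomized $2$ approximation in time $2^{O(d^2)}\mathrm{poly}(m,\log U)$. We obtain an $e/(e-1)$ approximation with a doubly exponential dependence on $d$ (Theorem 5). No dependence on $d$ buys a better constant. For subadditive utilities, the old ratio $d+1$ is of the right order (Theorem 2).

The upper bounds are the main contribution, and they combine two steps. The first computes a sum over all allocations from about $2^d$ adaptive linear queries to each agent. The second converts these queries into short lists of actual bundles that contain an optimal allocation. The second step is what permits deterministic protocols, exponentially large weights and approximate oracles.

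The first step belongs to the line of algebraic sieves in characteristic two [10, 16, 23]. Its closest predecessor is Björklund's algorithm for multidimensional matching [4], which takes time $2^{m-n}$, up to polynomial factors, in our notation. There the goods fall into classes of size $n$, and every bundle has one good from each class. Parameters analogous to $m-n$ have been studied for hitting set and satisfiability [9, 14]. Our lists are in the spirit of representative families [11]. The lower bounds adapt constructions from [17, 18].

**Organization.** Section 2 gives the lower bounds. Section 3 develops the two steps and the protocol. Sections 4 and 5 treat additive and submodular utilities. Two proofs are deferred to the appendices.

**Notation and Definitions.** The agents are $1,\dots,n$, the goods are $\mathcal G=\{1,\dots,m\}$, and $d=m-n\ge0$. Agent $a$ has a utility function $u_a:2^{\mathcal G}\to\{0,\dots,U\}$ with $u_a(\emptyset)=0$, where $U\ge1$ is known. We write $u(g\mid S)=u(S\cup\{g\})-u(S)$. A *bundle* is a nonempty set of goods.

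**Definition 1.** *An allocation $\pi$ partitions $\mathcal G$ into sets $\pi(1),\dots,\pi(n)$. It is* proper *if all these sets are nonempty. Its value is $\min_a u_a(\pi(a))$, and $\mathsf{OPT}$ is the largest value of an allocation. A $\beta$ approximation is an allocation of value at least $\mathsf{OPT}/\beta$.*

Every allocation of positive value is proper, and the bundles of a proper allocation have at most $d+1$ goods. A *value query* returns $u_a(S)$ for a given $a$ and $S$. In a *protocol*, each agent knows only its own utilities and writes messages on a common blackboard. Randomized algorithms succeed with probability at least $2/3$.

## 2 Hardness in Terms of Spare Goods

The first bound pads the two-agent construction of [12, 18].

**Theorem 1.** *Let $n\ge2$ and $d\ge0$. Any randomized protocol achieving a finite approximation ratio for monotone $\{0,1\}$-valued utilities uses $\Omega(2^d/\sqrt{d+1})$ bits.*

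*Proof.* Let $G_0$ be a set of $d+2$ goods. Each of the agents $3,\dots,n$ has its own good outside $G_0$, and has utility $1$ exactly when it receives that good.

Let $X$ and $Y$ be families of $\lfloor(d+2)/2\rfloor$-subsets of $G_0$. Agent 1 has utility $1$ for the sets containing a member of $X$. Agent 2 has utility $1$ for the sets containing $G_0\setminus B$ for some $B\in Y$.

An allocation of positive value exists if and only if $X\cap Y\ne\emptyset$, and a proposed allocation can be checked with two more bits. Set disjointness on a universe of size $N$ has randomized communication complexity $\Omega(N)$ [15]. Here $N=\binom{d+2}{\lfloor(d+2)/2\rfloor}$. $\square$

**Theorem 2.** *Fix an integer $q\ge1$ and any function $f$. Suppose a randomized algorithm makes at most $f(d)m^q$ value queries to each agent.*

1. *For monotone submodular utilities, it cannot guarantee a constant ratio smaller than $e/(e-1)$.*
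2. *For monotone subadditive utilities and any fixed $d\ge q$, it cannot guarantee a ratio smaller than $(d+1)/q$.*

*Both statements hold with $U$ bounded by a function of $d$.*

The proof is in Appendix A. The matching algorithm of [12] makes $m$ queries per agent, and its analysis needs only monotonicity and subadditivity. Taking $q=1$ shows that, for subadditive utilities, its ratio $m-n+1$ is exactly optimal at that query cost.

## 3 Strongly Max-Min Fair Allocation with General Utilities

### 3.1 Summing over Allocations with Few Queries

Let $K$ be a field of characteristic two with at least $d+2$ elements, and write $x^B=\prod_{g\in B}x_g$. Suppose agent $a$ holds a polynomial $f_a=\sum_{B\ne\emptyset}f_a[B]\,x^B$ over $K$. For $f=(f_1,\dots,f_n)$, define
$$Z(f)=\sum_{\pi\text{ proper}}\ \prod_{a=1}^n f_a[\pi(a)].$$
This is the coefficient of $x_1\cdots x_m$ in $f_1\cdots f_n$, and it is linear in each $f_a$.

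A *linear query* to agent $a$ is a function $\varphi$ from bundles to $K$. Its answer is $\varphi(f_a)=\sum_B f_a[B]\varphi(B)$.

**Lemma 1.** *A deterministic algorithm computes $Z(f)$, for every $f$, from at most $d+2$ rounds of linear queries. It makes at most $Q:=(d+2)m2^d$ queries to each agent and performs $2^d\,\mathrm{poly}(m)$ further field operations.*

*Proof.* We work in $S=K[x_1,\dots,x_m]/(x_1^2,\dots,x_m^2)$. Since the characteristic is two, every element of $S$ with zero constant term has square zero. In the first round, query the $m$ coefficients of the linear part $\ell_a$ of each $f_a$.

*Independent linear parts.* Suppose $\ell_1,\dots,\ell_n$ are linearly independent. Renumber the goods so that $L=(f_a[\{i\}])_{a,i\le n}$ is invertible. Let $R\subseteq S$ be the subalgebra generated by $y=(x_{n+1},\dots,x_m)$, and let $\mathfrak m$ be its ideal of elements with zero constant term. Then $\dim R=2^d$ and $\mathfrak m^{d+1}=0$.

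We first solve $f(w,y)=0$ for $w=(w_1,\dots,w_n)$ with entries in $\mathfrak m$. Start from $w=0$ and repeat $d$ times
$$w\leftarrow w+L^{-1}f(w,y).$$
Suppose the entries of $f(w,y)$ lie in $\mathfrak m^j$. Then so do the entries of the increment. The resulting change in the linear terms cancels $f(w,y)$, and the change in the other terms lies in $\mathfrak m^{j+1}$. Initially $j=1$, so at the end $f(w,y)=0$.

Put $J_{ai}=(\partial f_a/\partial x_i)(w,y)\in R$ and $\delta_i=x_i+w_i$ for $a,i\le n$. Substituting $x_i=w_i+\delta_i$ gives, in $S$,
$$f_a=\sum_{i=1}^nJ_{ai}\delta_i+(\text{terms of degree at least two in }\delta_1,\dots,\delta_n).$$
Each $\delta_i^2$ is zero, so any product of more than $n$ of the $\delta_i$ vanishes. The permanent equals the determinant in characteristic two, and hence
$$f_1\cdots f_n=\det(J)\,\delta_1\cdots\delta_n.$$
Viewed as a polynomial in $x_1,\dots,x_n$ over $R$, the product $\delta_1\cdots\delta_n$ has coefficient $1$ on $x_1\cdots x_n$. Therefore
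$$Z(f)=\text{the coefficient of }x_{n+1}\cdots x_m\text{ in }\det J. \tag{1}$$

We have used $d$ values and $n$ partial derivatives of each $f_a$ at points of $R^m$. Each amounts to $2^d$ linear queries. This makes $m2^d$ queries in $d+1$ rounds.

*The general case.* Choose a maximal independent family $(\ell_a)_{a\in I}$, and let $s=n-|I|$. A product of dependent linear forms is zero in $S$. So on expanding $\prod_a(\ell_a+(f_a-\ell_a))$, every nonzero term uses at least $s$ factors $f_a-\ell_a$ and has degree at least $n+s$. If $s>d$, output $0$.

Otherwise choose variables $x_{g(a)}$, for $a\notin I$, that extend $(\ell_a)_{a\in I}$ to $n$ independent forms. Let $f^t$ arise from $f$ by adding $t\,x_{g(a)}$ to $f_a$ for each $a\notin I$. For $t\ne0$ its linear parts are independent. Also, $Z(f^t)$ is a polynomial in $t$ of degree at most $d$. Compute it by (1) at $d+1$ nonzero values of $t$ in parallel, and interpolate to $t=0$. The added terms are known, so only the $f_a$ need to be queried.

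There are at most $m+(d+1)m2^d\le Q$ queries per agent. Multiplication in $R$ is subset convolution, which takes $2^d\mathrm{poly}(d)$ operations [5]. Determinants over commutative rings take polynomially many ring operations [2]. $\square$

Identity (1) is a characteristic-two relative of Good's multivariate Lagrange inversion formula [13].

### 3.2 From Linear Queries to Lists of Bundles

One can record the cost $\gamma$ of a bundle by a factor $z^\gamma$ in its coefficient. For lexicographic fairness the costs are enormous, and the answers to the queries become too long to transmit. We will therefore never ask for the answers. Agents only name bundles, and suitable answers are constructed from the bundles named.

Let $\mathbb F$ be a field of characteristic two with at least $d+2$ elements, and let $K=\mathbb F(z)$. Take the interpolation points of Lemma 1 in $\mathbb F$. Write $\operatorname{ord}(r)$ for the order of $r\in K$ at $z=0$, with $\operatorname{ord}(0)=\infty$. Then $\mathcal O=\{r:\operatorname{ord}(r)\ge0\}$ is a discrete valuation ring with residue field $\mathbb F$.

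A *priced bundle* is a pair $(B,\gamma)$ with $\gamma$ a nonnegative integer. Its monomial is $z^\gamma x^B$. A *priced allocation* $P$ consists of priced bundles $(\pi(a),\gamma_a)$ for a proper allocation $\pi$. Its cost is $\sum_a\gamma_a$.

Each agent keeps a growing list of priced bundles. Let $M_a$ be the $\mathcal O$-module generated by the monomials on agent $a$'s list. Let $\Phi_a$ be the set of queries posed to $a$ so far, including those of the current round. The list *covers* $(B,\gamma)$ if some element of $M_a$ agrees with $z^\gamma x^B$ on every query in $\Phi_a$. We call $P$ covered if each list covers the corresponding priced bundle of $P$.

**Algorithm:** ELICIT()

> Start with empty lists and $h=(0,\dots,0)$.
>
> **for** each round of queries posed by the algorithm of Lemma 1:
>
> 1. Let each agent extend its list.
> 2. Take generators $e_1,\dots,e_p$ of the $\mathcal O$-module of tuples in $M_1\times\dots\times M_n$ that answer zero to all queries of *earlier* rounds.
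> 3. Choose $\xi\in\mathbb F^p$ and set $h\leftarrow h+\sum_j\xi_je_j$.
> 4. Answer the current queries according to $h$.

The module in step 2 is finitely generated because $\mathcal O$ is a principal ideal domain. Step 3 preserves earlier answers, so the algorithm of Lemma 1 outputs $Z(h)$ for the final $h$. The choices in steps 1 and 3 are specified in the applications.

**Definition 2.** *A tuple $f$ is a* witness *for $P$ if it agrees with all answers given so far, $\operatorname{ord}Z(f)\le\operatorname{cost}(P)$, and $f_a\in M_a+\mathcal O z^{\gamma_a}x^{\pi(a)}$ for every $a$.*

**Lemma 2.** *Let $P$ be a priced allocation.*

1. *Initially $P$ has a witness.*
2. *Suppose $P$ has a witness at the start of a round and is covered after step 1. Then there is a nonzero polynomial $q$ over $\mathbb F$, of degree at most $n$, such that $P$ has a witness after the round whenever $q(\xi)\ne0$.*
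3. *If $P$ has a witness at the end, then $Z(h)\ne0$, and the lists contain a priced allocation of cost at most $\operatorname{cost}(P)$.*

*Proof.* For part 1, take $f_a=z^{\gamma_a}x^{\pi(a)}$.

For part 2, let $f$ be a witness, and let $h$ denote the tuple before step 3. Since $P$ is covered, there are $f'_a\in M_a$ agreeing with $f_a$ on all of $\Phi_a$. The tuple $f'-h$ answers zero to the earlier queries. Hence $f'=h+\sum_j\eta_je_j$ for some $\eta\in\mathcal O^p$. Define
$$q_0(X_1,\dots,X_p)=Z\Big(h+\sum_jX_je_j+(f-f')\Big).$$
This is a polynomial over $K$ of degree at most $n$, and $q_0(\eta)=Z(f)$. Let $\mu$ be the least order of a coefficient of $q_0$. As $\eta\in\mathcal O^p$, we have $\mu\le\operatorname{ord}Z(f)\le\operatorname{cost}(P)$.

Let $q$ be the reduction of $z^{-\mu}q_0$ modulo $z$. It is nonzero, and $q(\xi)\ne0$ implies $\operatorname{ord}q_0(\xi)=\mu$. The tuple $f-f'$ answers zero to all queries, including the current ones. So $h+\sum_j\xi_je_j+(f-f')$ is then a witness after the round.

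For part 3, the witness $f$ and the final $h$ give the same answers throughout the deterministic algorithm of Lemma 1. Thus $Z(h)=Z(f)$. By multilinearity, $Z(h)$ is an $\mathcal O$-linear combination of the powers $z^{\operatorname{cost}(P')}$, where $P'$ ranges over the priced allocations contained in the lists. One of these powers must have order at most $\operatorname{ord}Z(h)\le\operatorname{cost}(P)$. $\square$

### 3.3 The Protocol

**Theorem 3.** *For arbitrary utilities, there is a deterministic protocol with at most $d+2$ rounds and*
$$O\big(2^d(d+2)^2\,nm\,(m+\log U)\big)$$
*bits that finds a max-min fair allocation. If $\mathsf{OPT}>0$, the allocation is strongly max-min fair.*

*Within the same bounds, for any publicly known functions $\psi_a:\{0,\dots,U\}\to\mathbb R$, one can minimize $\sum_a\psi_a(u_a(\pi(a)))$ over proper allocations.*

*Proof.* We begin with the last statement. Only finitely many sums $\sum_a\psi_a(t_a)$ are possible. After shifting the $\psi_a$ and scaling them by a large common factor, rounding preserves all strict inequalities among these sums. So assume that they take values in $\{0,\dots,\Gamma\}$. The true price of $B$ for agent $a$ is $c_a(B)=\psi_a(u_a(B))$. Run ELICIT with $\mathbb F$ the algebraic closure of $\mathbb F_2$.

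In step 1, agent $a$ considers the vectors
$$\big(z^{c_a(B)}\varphi(B)\big)_{\varphi\in\Phi_a},\qquad B\ne\emptyset.$$
They generate a finitely generated torsion-free $\mathcal O$-module, which is free of rank at most $|\Phi_a|\le Q$. By Nakayama's lemma, at most $Q$ of these vectors already generate it. The agent announces the corresponding bundles and their utilities, using $O(Q(m+\log U))$ bits. Its list now covers every bundle at its true price.

In step 3, consider all priced allocations with prices in $\{0,\dots,\Gamma\}$ that have a witness and are covered, whether or not their prices are true. There are finitely many, and $\mathbb F$ is infinite. By Lemma 2, some $\xi$ leaves each of them with a witness. Take the first such $\xi$ in a fixed enumeration of $\mathbb F^p$.

Having a witness and being covered depend only on the lists, queries and answers. So, with a fixed rule for choosing generators, every agent can perform steps 2–4 from the blackboard alone.

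An optimal proper allocation at its true prices is covered in every round, so it keeps a witness. By Lemma 2, the final lists contain an allocation of no greater cost. Output a cheapest allocation contained in the lists.

For fairness, use exponential weights as in [12], namely $\psi_a(t)=(n+1)^{U-t}$. Suppose two sorted utility vectors first differ at a position where one has entry $t$ and the other has a larger entry. From that position on, the first costs at least $(n+1)^{U-t}$ and the second at most $n(n+1)^{U-t-1}$. So the output is lexicographically best among proper allocations.

If $\mathsf{OPT}>0$, the output is therefore best among all allocations. If $\mathsf{OPT}=0$, every allocation is max-min fair. $\square$

The same protocol maximizes the product of the utilities exactly. Take $\psi_a(t)=-\log t$ for $t\ge1$, with $\psi_a(0)$ sufficiently large.

## 4 Additive Max-Min Allocation

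### 4.1 Building the Lists Efficiently

To obtain algorithms, we must perform step 1 without examining all bundles. This is possible because the queries have a special form.

**Definition 3.** *A function $\varphi$ on bundles has* width $W$ *over a field if it is given as*
$$\varphi(B)=\lambda(v^B),\qquad v^B=\prod_{g\in B}v_g.$$
*Here the $v_g$ lie in a commutative algebra $D$ with identity of dimension at most $W$, each $v_g^2$ is zero, and $\lambda$ is a linear form on $D$.*

**Lemma 3.** *Every linear combination of the queries posed to one agent in Lemma 1 has width $W:=2+(d+1)(d+2)2^d$. Its representation can be computed with $2^{O(d)}\mathrm{poly}(m)$ field operations.*

The proof is in Appendix B. Unlike $Q$, the bound $W$ does not depend on $m$. This will be essential in Section 5.

**Definition 4.** *Let $0<\alpha\le1$. An* $\alpha$-separator *for $u$ is a deterministic procedure that takes an integer $T\ge1$ and a function $\varphi$ of width $W$. It returns either nothing or a bundle $B$ with $\varphi(B)\ne0$ and $u(B)\ge\alpha T$. It must return a bundle if some $B^*$ satisfies $|B^*|\le d+1$, $\varphi(B^*)\ne0$ and $u(B^*)\ge T$.*

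**Lemma 4.** *Given $\alpha$-separators for all agents, a randomized algorithm finds an allocation of value at least $\alpha\,\mathsf{OPT}$. Both its number of separator calls and its remaining running time are $2^{O(d)}\mathrm{poly}(m,\log U)$.*

*Proof.* Fix an integer $T\ge1$. Run ELICIT over a finite field $\mathbb F$, with all prices zero and each $\xi$ uniformly random. The linear system in step 2 then has coefficients in $\mathbb F$, so an $\mathbb F$-basis of its solutions generates the required module. Thus the whole computation stays in $\mathbb F$.

For step 1, let $N_a$ be the space of vectors $\beta\in\mathbb F^{\Phi_a}$ such that $\sum_\varphi\beta_\varphi\varphi$ vanishes on every bundle in $a$'s list. Using Lemma 3, call the separator on the combination given by each vector of a basis of $N_a$. If a bundle is returned, add it to the list and start over. Each addition lowers $\dim N_a$, so there are $O(Q^2)$ calls per agent and round.

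When no call returns a bundle, every combination from $N_a$ vanishes on every $B^*$ with $|B^*|\le d+1$ and $u_a(B^*)\ge T$. By linear duality, $(\varphi(B^*))_{\varphi\in\Phi_a}$ lies in the span of the vectors of the listed bundles. That is, the list covers $(B^*,0)$.

If $T\le\mathsf{OPT}$, a fixed optimal allocation is therefore covered in every round. A nonzero polynomial of degree at most $n$ vanishes at a random point with probability at most $n/|\mathbb F|$ [20]. By Lemma 2, $Z(h)\ne0$ except with probability at most $(d+2)n/|\mathbb F|$.

Whenever $Z(h)\ne0$, we can extract an allocation. For each agent in turn, replace $h_a$ by one of its monomials so that $Z$ remains nonzero. Such a monomial exists by linearity, and we find it by trying each one with Lemma 1. The result is an allocation of listed bundles, so its value is at least $\alpha T$.

Finally, use binary search, treating $T=0$ as a success and $T=U+1$ as a failure. It ends with a success at some $T$ and a failure at $T+1$. Choose $|\mathbb F|$ to be the least power of two exceeding $3(d+2)n\lceil\log_2(U+1)\rceil$. With probability at least $2/3$, no tested threshold at most $\mathsf{OPT}$ fails, and then $T\ge\mathsf{OPT}$. $\square$

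### 4.2 Exact Algorithms

**Theorem 4.** *For additive utilities, a max-min fair allocation can be found in randomized time $2^{O(d)}\mathrm{poly}(m,\log U)$, and also in randomized time $2^d\,\mathrm{poly}(m,U)$.*

*Proof.* For the first bound we construct a $1$-separator by the usual dynamic program for representative families [11]. Let $\mathcal R_0=\{\emptyset\}$. For $g=1,\dots,m$, scan the sets in
$$\mathcal R_{g-1}\cup\{B\cup\{g\}:B\in\mathcal R_{g-1}\}$$
in order of nonincreasing utility. Keep $B$ in $\mathcal R_g$ if $v^B$ is outside the span of the products already kept. Thus $|\mathcal R_g|\le W$.

We claim that for every $B\subseteq\{1,\dots,g\}$, the element $v^B$ is a linear combination of elements $v^{B'}$ with $B'\in\mathcal R_g$ and $u(B')\ge u(B)$. By induction, there is such a combination for $B\setminus\{g\}$ over $\mathcal R_{g-1}$. If $g\in B$, multiply it by $v_g$, which raises every utility by $u(\{g\})$. Then replace each discarded product by a combination of products kept earlier in the scan. This proves the claim.

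Consequently, if $\varphi(B^*)\ne0$ and $u(B^*)\ge T$, some member of $\mathcal R_m$ has both properties. It is nonempty because $T\ge1$. The separator takes $\mathrm{poly}(W,m,\log U)$ time, and Lemma 4 gives the first bound.

For the second bound, fix $T\ge1$ and apply Lemma 1 directly to
$$f_a=\sum_{B:\,u_a(B)\ge T}\ \prod_{g\in B}r_{ag}x_g.$$
As a polynomial in the $r_{ag}$, the sum $Z(f)$ has a distinct monomial of degree $m$ for each allocation of value at least $T$. Random values from a sufficiently large field of characteristic two therefore detect whether such an allocation exists.

To evaluate $f_a$ at $p\in R^m$, expand $\prod_g(1+r_{ag}p_gY^{u_a(\{g\})})$ and add the coefficients of $Y^T,\dots,Y^U$. This takes time $2^d\mathrm{poly}(m,U)$. Since $f_a$ is multilinear, each partial derivative is a difference of two evaluations.

For each good $g$, $Z(f)$ is a homogeneous linear function of $r_{1g},\dots,r_{ng}$. So if $Z(f)\ne0$, we can set all but one of these to zero while keeping $Z(f)\ne0$. Doing so for each good in turn yields an allocation of value at least $T$. Binary search on $T$ completes the proof. $\square$

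## 5 Submodular Max-Min Allocation

**Theorem 5.** *For monotone submodular utilities given by value oracles, randomized algorithms find*

1. *a $2$ approximation in time $2^{O(d^2)}\mathrm{poly}(m,\log U)$, and*
2. *an $e/(e-1)$ approximation in time $2^{2^{O(d\log(d+2))}}\mathrm{poly}(m,\log U)$.*

By Lemma 4, it suffices to construct separators. We adapt the tabular greedy algorithm of Streeter, Golovin and Krause [22], replacing each greedy choice by a branch over a bounded number of goods. A related fixed-parameter guarantee of $1-1/e-\epsilon$, for maximizing one submodular function over matroid intersections, appears in [24]. We need the constraint $\varphi(B)\ne0$, and give a direct proof.

Fix an integer $C\ge1$, a size $k\ge2$ and a good $o_0$. Consider a partially filled table of goods with rows $1,\dots,k-1$ and columns $1,\dots,C$. Let $\sigma$ choose a column for each row, independently and uniformly. The random set $S$ consists of $o_0$ and the goods in those cells $(i,\sigma(i))$ that are filled.

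**Algorithm:** SEPARATE($\varphi,T,C$)

> Record every singleton.
>
> **for** each $k\in\{2,\dots,d+1\}$ and each $o_0\in\mathcal G$, put $N=C^{k-2}$ and fill an empty table column by column. To fill cell $(i,c)$:
>
> 1. Give each good the weight $\omega(g)=\mathbb E[u(g\mid S)\mid\sigma(i)=c]$.
> 2. Scan the goods by nonincreasing weight. Keep $g$ if $v_g^{\otimes N}$ is outside the span of the tensors already kept.
> 3. Branch on which kept good is placed in the cell.
>
> For every completed table, record all possible sets $S$.
>
> Among recorded sets with $\varphi\ne0$, return one of largest utility, provided that utility is at least $\alpha T$, with $\alpha$ as in Lemma 5.

**Lemma 5.** *SEPARATE is an $\alpha$-separator for*
$$\alpha=1-\frac d{d+1}\Big(1+\frac1C\Big)^{-C}.$$
*It runs in time $W^{O((d+1)C^d)}\mathrm{poly}(m,\log U)$.*

*Proof.* Each cell has at most $W^N$ branches, and there are $C(k-1)$ cells. The weights are computed by enumerating $\sigma$. This gives the running time.

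Let $B^*$ be as in Definition 4, and let $k=|B^*|$. Singletons are recorded, so assume $k\ge2$. Write $B^*=\{o_0,\dots,o_{k-1}\}$, where $o_0$ has the largest singleton utility. By submodularity, $u(\{o_0\})\ge u(B^*)/(d+1)$.

*Choosing a branch.* Let $t(i,c)$ denote the good in cell $(i,c)$ if that cell is filled, and $o_i$ otherwise. We maintain
$$\lambda\Big(v_{o_0}\prod_{i=1}^{k-1}v_{t(i,\sigma(i))}\Big)\ne0\qquad\text{for every }\sigma. \tag{2}$$
Initially this says that $\varphi(B^*)\ne0$.

Consider the next cell $(i,c)$. There are $N$ choices of $\sigma$ with $\sigma(i)=c$. For these choices, the left side of (2) is linear in the factor contributed by this cell. This gives linear forms $\lambda_1,\dots,\lambda_N$ on $D$, all nonzero at $v_{o_i}$.

The form $\lambda_1\otimes\dots\otimes\lambda_N$ is therefore nonzero at $v_{o_i}^{\otimes N}$. That tensor lies in the span of the tensors of kept goods of weight at least $\omega(o_i)$. So some kept good $g$ satisfies
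$$\omega(g)\ge\omega(o_i)\qquad\text{and}\qquad\prod_{j=1}^N\lambda_j(v_g)\ne0.$$
We follow the branch that places $g$, which preserves (2).

When the table is complete, no product in (2) repeats a good, since $v_g^2=0$. Hence $\varphi(S)\ne0$ for every $\sigma$.

*The utility on this branch.* Let $S_c$ be the random set once $c$ columns are filled, and let $V_c=\mathbb E\,u(S_c)$. Filling cell $(i,c)$ with $g$ raises $\mathbb E\,u(S)$ by $\omega(g)/C\ge\omega(o_i)/C$.

Just before this cell is filled, let $S^{-i}$ consist of $o_0$ and the contributions of the rows other than $i$. This set is independent of $\sigma(i)$, equals $S$ when $\sigma(i)=c$, and is always contained in $S_c$. Therefore
$$\omega(o_i)=\mathbb E\,u(o_i\mid S^{-i})\ge\mathbb E\,u(o_i\mid S_c).$$
Sum over the rows. Using submodularity, monotonicity and $o_0\in S_c$, we obtain
$$V_c-V_{c-1}\ge\frac1C\sum_{i=1}^{k-1}\mathbb E\,u(o_i\mid S_c)\ge\frac{u(B^*)-V_c}{C}.$$
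Equivalently, $(1+1/C)(u(B^*)-V_c)\le u(B^*)-V_{c-1}$. Since $V_0\ge u(B^*)/(d+1)$, it follows that $V_C\ge\alpha\,u(B^*)$. Some recorded set attains at least this expectation. $\square$

*Proof of Theorem 5.* The case $d=0$ is a matching problem, so let $d\ge1$. Combine Lemmas 4 and 5, recalling that $W=2^{O(d)}$. Taking $C=1$ gives $\alpha>1/2$. Taking $C=d$ gives
$$\alpha=1-\Big(1-\frac1{d+1}\Big)^{d+1}>1-\frac1e.\qquad\square$$

## 6 Conclusions

Up to polynomial factors, the communication complexity of max-min fair allocation is $2^{m-n}$ for any number $n\ge2$ of agents. For randomized algorithms that use value queries and are fixed-parameter in $m-n$, the best ratio is $1$ for additive utilities, $e/(e-1)$ for monotone submodular utilities, and of order $m-n+1$ for monotone subadditive utilities.

Our result on strong max-min fairness concerns communication only, since the protocol computes with rational functions of very high degree. We do not know whether a strongly max-min fair allocation can be found in time $f(d)\,\mathrm{poly}(m,\log U)$ for additive utilities with $\mathsf{OPT}>0$. It also remains to derandomize Theorems 4 and 5, and to reach the ratio $e/(e-1)$ with a singly exponential dependence on $d$.

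## References

[1] É. Bamas, S. Morell, and L. Rohwedder. The submodular Santa Claus problem. arXiv:2407.04824, 2024.

[2] S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters*, 18(3):147–150, 1984.

[3] I. Bezáková and V. Dani. Allocating indivisible goods. *ACM SIGecom Exchanges*, 5(3):11–18, 2005.

[4] A. Björklund. Exact covers via determinants. In *STACS*, pages 95–106, 2010.

[5] A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Fourier meets Möbius: fast subset convolution. In *STOC*, pages 67–74, 2007.

[6] D. Chakrabarty, J. Chuzhoy, and S. Khanna. On allocating goods to maximize fairness. In *FOCS*, 2009.

[7] C. Chekuri, P. Kulkarni, R. Mehta, and J. Vondrák. Cycle cancellation for submodular fractional allocations and applications. arXiv:2511.21099, 2025.

[8] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

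[9] R. Crowston, G. Gutin, M. Jones, V. Raman, S. Saurabh, and A. Yeo. Fixed-parameter tractability of satisfying beyond the number of variables. arXiv:1212.0106, 2012.

[10] E. Eiben, T. Koana, and M. Wahlström. Determinantal sieving. In *SODA*, 2024.

[11] F. V. Fomin, D. Lokshtanov, F. Panolan, and S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *J. ACM*, 63(4), 2016.

[12] D. Golovin. Max-min fair allocation of indivisible goods. Technical Report CMU-CS-05-144, Carnegie Mellon University, 2005.

[13] I. J. Good. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proc. Cambridge Philos. Soc.*, 56:367–380, 1960.

[14] G. Gutin, M. Jones, and A. Yeo. Kernels for below-upper-bound parameterizations of the hitting set and directed dominating set problems. arXiv:1010.5881, 2010.

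[15] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5(4):545–557, 1992.

[16] I. Koutis. Faster algebraic algorithms for path and packing problems. In *ICALP*, 2008.

[17] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3):177–188, 1978.

[18] N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 129(1):192–224, 2006.

[19] B. Plaut and T. Roughgarden. Communication complexity of discrete fair division. arXiv:1711.04066, 2017.

[20] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 27(4):701–717, 1980.

[21] P. T. Sokkalingam and Y. P. Aneja. Lexicographic bottleneck combinatorial problems. *Operations Research Letters*, 23:27–33, 1998.

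[22] M. Streeter, D. Golovin, and A. Krause. Online learning of assignments. In *NIPS*, 2009.

[23] R. Williams. Finding paths of length $k$ in $O^*(2^k)$ time. *Information Processing Letters*, 109(6):315–318, 2009.

[24] A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. Preprint, arXiv:2612.42921.

## A Hardness Proofs

*Proof of Theorem 2.* We hide a valuable set, as in Nemhauser and Wolsey [17]. Fix $k=d+1>q$, and let $m$ grow with $n=m-d$. For each $k$-set $H$ of goods we define a utility $u_H$, along with a reference utility $u_0$, such that
$$u_H(S)=u_0(S)\quad\text{whenever }|S\cap H|\le q\text{ or }|S|\ge k^2. \tag{3}$$

*Submodular utilities.* Put $\rho=1-1/k$. Let $p(j)=\rho^j$ for $j\le q$, and $p(j)=\rho^q(1-(j-q)/k)$ for $q\le j\le k$. Define
$$u_0(S)=\min\{1-q/k,\ 1-\rho^{|S|}\},$$
$$u_H(S)=\min\{1-q/k,\ 1-p(|S\cap H|)\,\rho^{|S\setminus H|}\}.$$
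Write $j=|S\cap H|$ and $i=|S\setminus H|$. Before truncation at $1-q/k$, the marginal utility of a new good is $p(j)\rho^i/k$ outside $H$, and $\rho^{\min(j,q)+i}/k$ inside $H$. Both are nonnegative and nonincreasing in $i$ and $j$. Truncation preserves monotone submodularity, so $u_H$ is monotone submodular. The same holds for $u_0$.

The two functions agree when $j\le q$. Bernoulli's inequality gives $p(j)\le\rho^j$, and $\rho^{k^2}\le e^{-k}\le q/k$. So both functions equal $1-q/k$ when $|S|\ge k^2$, which proves (3). Moreover, $u_H(H)=1-q/k$, while $u_0(S)\le1-\rho^k$ for $|S|\le k$.

*Subadditive utilities.* Define
$$u_0(S)=\max\{\min(|S|,q),\ \min(|S|/k,k)\},\qquad u_H(S)=\max\{u_0(S),\ |S\cap H|\}.$$
These are maxima of monotone subadditive functions, so they are monotone subadditive. They satisfy (3). Here $u_H(H)=k$, while $u_0(S)\le q$ for $|S|\le k$.

*The query bound.* In either construction, give agent 1 the utility $u_H$ for a uniformly random $H$. Every other agent values each nonempty set at the constant $u_H(H)$. Then $\mathsf{OPT}=u_H(H)$, and any allocation of positive value gives agent 1 at most $k$ goods. Multiplying by $k^{k^2}$ makes all utilities integers bounded in terms of $d$.

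Fix the algorithm's random bits, and run it with $u_0$ in place of $u_H$. Count agent 1's final set as one more query. A fixed set of fewer than $k^2$ goods meets $H$ in more than $q$ goods with probability at most $\binom{k^2}{q+1}(k/m)^{q+1}$. By (3), the probability that any query distinguishes $u_H$ from $u_0$ is at most
$$\big(f(d)m^q+1\big)\binom{k^2}{q+1}\Big(\frac km\Big)^{q+1}=o(1).$$

So with probability $1-o(1)$, the output on the true instance has value at most $\max_{|S|\le k}u_0(S)$. For large $m$, averaging gives a fixed $H$ for which this happens with probability greater than $1/3$.

In the subadditive case the resulting ratio is at least $k/q$. In the submodular case it is at least $(1-q/k)/(1-\rho^k)$, which tends to $e/(e-1)$ as $k$ grows. $\square$

## B The Width of the Queries

*Proof of Lemma 3.* A sum of functions of widths $W_1$ and $W_2$ has width $W_1+W_2$, by taking the direct product of the two algebras. We split a linear combination of queries into three kinds of terms.

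A combination of first-round queries has some value $\beta_g$ on each singleton $\{g\}$ and vanishes on larger bundles. It is the coefficient of $\varepsilon$ in $\prod_{g\in B}(\beta_g\varepsilon)$, computed in $K[\varepsilon]/(\varepsilon^2)$. So it has width $2$.

A combination of the queries that evaluate $f_a$ at one point $p$ has the form $\lambda(\prod_{g\in B}p_g)$ for a linear form $\lambda$ on $R$. All $p_g$ lie in $\mathfrak m$ and hence square to zero, so the width is $2^d$. There are at most $d(d+1)$ such points.

A combination of the derivative queries at one point $p$ has the form
$$\sum_{g\in B}\lambda_g\Big(\prod_{g'\in B\setminus\{g\}}p_{g'}\Big)$$
for linear forms $\lambda_g$ on $R$. Let $\tau(r)$ be the coefficient of $x_{n+1}\cdots x_m$ in $r\in R$. Any coefficient of $r$ can be read by multiplying by the complementary monomial and applying $\tau$. Hence $\lambda_g(r)=\tau(b_gr)$ for an explicit $b_g\in R$.

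The combination is therefore $\tau$ applied to the coefficient of $\varepsilon$ in
$$\prod_{g\in B}(p_g+\varepsilon b_g)\in R[\varepsilon]/(\varepsilon^2).$$
Each factor has square zero, so the width is $2^{d+1}$. There are at most $d+1$ such points.

The total width is at most $2+d(d+1)2^d+(d+1)2^{d+1}=W$. Each part of the representation is read directly from the query points and the coefficients of the combination, which gives the stated operation count. $\square$
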